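# The Price of Summing: Minimax Sum-Type Procedures for Online Change-Point Detection in the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

A moving window of Gaussian vectors provides one U-statistic for each candidate change point, and a stopping rule can monitor their maximum or their sum. Simulations of Li (2021) favor the maximum. We ask how much of the gap survives when the sum is weighted as well as possible. Suppose that the squared magnitude of the change is known up to a factor $e^L$. For every dimension and covariance matrix, we find weights that asymptotically minimize the worst-case ratio of the expected detection delay to that of the max-type rule, and we compute the minimax ratio. It is at most $2$ in fixed dimension. In high dimension it is $(1+L/2)^{1/2}$, and no location-invariant quadratic statistic does better. We also solve the problem for sums of $q$th powers. Their high-dimensional ratio is bounded in $L$ exactly when $q\ge2$, and for $q>2$ its limit is a sharp Sobolev constant.

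## 1. Introduction

Suppose that independent random vectors are observed one at a time and that their mean shifts after an unknown time $\tau$. A stopping rule is judged by its expected detection delay (EDD) at a given average run length (ARL) to a false alarm. Since $\tau$ is unknown, the rule must combine the evidence for many candidate change points.

The two classical ways of doing so are to maximize, as in the CUSUM procedure (Page 1954), and to add, as in the Shiryayev-Roberts procedure (Shiryayev 1963; Roberts 1966). The latter adds likelihood ratios. Sums of the test statistics themselves have mostly been studied offline. Praagman (1988) showed that every sum-type rank test is matched in Bahadur slope by a max-type test, and Kim and Perron (2009) compared the approximate Bahadur slopes of mean and supremum tests. Horváth and Rice (2020) derived null limits for weighted $L^q$ functionals of the CUSUM process.

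For multivariate online data, much of the theory concerns how to combine coordinates (Xie and Siegmund 2013; Chen, Wang and Samworth 2022). Wu and Wu (2022) compared the delays of several particular charts with that of the generalized likelihood ratio chart. Li (2021) built max-type and equally weighted sum-type rules from high-dimensional U-statistics, and found numerically that the max-type rule is faster. To our knowledge, it has not been asked whether this deficit is due to the equal weights or to summation itself.

In this article we separate the two effects. If the max-type rule has delay $d$ and the window length is $H$, equal weights give a delay of order $\{Hd/\log(H/d)\}^{1/2}$. The minimax weights are inversely proportional to the age of the candidate change point, with an extra mass at each end of their support. They have this shape for every dimension and covariance matrix. The loss that remains is bounded in fixed dimension and unbounded in high dimension, where summing squares makes it bounded again.

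Some ingredients are classical. Maximin linear combinations of test statistics go back to Gastwirth (1966), and our logistic time scale to Anderson and Darling (1952). A uniform density with two end masses gives Grenander's (1950) best linear estimator of an Ornstein-Uhlenbeck mean. Our main step shows that weights of this form remain optimal for nonlinear sums and non-Gaussian tails.

Section 2 defines the stopping rules, and Section 3 states the results. Section 4 evaluates the constants, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Weighted Sum-type Stopping Rules

Let $X_i$, $i\ge 2-H$, be independent, with law $\mathrm N_p(\mu_0,\Sigma)$ for $i\le\tau$ and $\mathrm N_p(\mu_0+\delta,\Sigma)$ for $i>\tau$. Here $\tau\ge0$, $\Sigma$ is positive definite, and $\Delta^2=\delta'\delta$. The observations with $i\le0$ are a training sample. At time $n\ge1$, put $Y_i=X_{n+1-i}$ for $1\le i\le H$. For $2\le k\le H-2$, the statistic of Li (2021) for a change at $n-k$ is

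$$
U_{k,n}=\frac1H\Big(\frac{H-k}{k-1}\sum_{i\ne j\le k}Y_i'Y_j-2\sum_{i\le k<j}Y_i'Y_j+\frac{k}{H-k-1}\sum_{i\ne j>k}Y_i'Y_j\Big).
$$

Write it as $\sum_{i,j}(C_k)_{ij}Y_i'Y_j$ with $C_k$ symmetric, and let $U_n=(U_{k,n})_k$. We use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Hilbert-Schmidt norms.

An *aggregator* is a nonzero seminorm $N$ such that $N(z)\le N(\tilde z)$ whenever $|z_k|\le\tilde z_k$ for all $k$. Its stopping rule is

$$T_N=\inf\{n\ge1:N(U_n)>b\}.$$

The main examples, with weights $w_k\ge0$, are

$$
N_{\max}(z)=\max_k\frac{|z_k|}{\|C_k\|_F},\qquad N_{1,w}(z)=\Big|\sum_kw_kz_k\Big|,\qquad N_{q,w}(z)=\Big(\sum_kw_k|z_k|^q\Big)^{1/q}\quad(q>1).
$$

Denote their rules by $T_{\max}$ and $T_{q,w}$. Li's rules are $T_{\max}$ and the rule $T_{\rm sum}=T_{1,w}$ with all $w_k=1$.

The threshold $b$ is always chosen so that $\mathrm E_\infty T_N=\gamma$. This is possible because $N(U_n)$ has no atoms, so that the ARL is continuous in $b$. We measure delay by

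$$\mathrm{EDD}(T,\delta)=\sup_{\tau\ge0}\mathrm E_\tau(T-\tau\mid T>\tau).$$

For $1\le k\le H-1$, let $\chi_k\in\mathbb R^H$ be the indicator of the first $k$ coordinates, and put

$$
k^*=\min(k,H-k),\quad g_k=\frac{k(H-k)}H,\quad u_k=\log\frac k{H-k},\quad \psi_k=g_k^{-1/2}\Big(\chi_k-\frac kH\mathbf 1\Big).
$$

**Proposition 1.** For all indices for which the terms are defined:

(a) $C_k\mathbf 1=0$ and $\psi_j'\psi_k=e^{-|u_j-u_k|/2}$.

(b) The ratio $\psi_i'C_k\psi_j/\{(\psi_i'\psi_k)(\psi_j'\psi_k)\}$ lies in $[1-1/\min(i^*,j^*),\,1]$, and $\|C_k\psi_j\|^2\le2e^{-|u_j-u_k|}$.

(c) $\|C_k-\psi_k\psi_k'\|_F^2=\|C_k\|_F^2-1\le1/(k^*-1)$ and $\|C_j-C_k\|_F\le5|u_j-u_k|^{1/2}$.

Let $\mathbf e(t)=(e^{-|u_k-t|})_k$. By Proposition 1, the mean of $U_{\tau+l}$ is close to $\Delta^2g_l\,\mathbf e(u_l)$. A change therefore appears as a growing bump of fixed shape that moves along the $u$ axis. A max-type rule follows the bump, whereas a sum must place weight wherever the bump may be.

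## 3. Asymptotic Results

Put $x=\log\gamma$. Throughout, $\gamma\to\infty$ and

$$H\to\infty,\qquad(\log H)^3=o(x).\tag{3.1}$$

This includes the windows $H=O(\log\gamma)$ used for the max-type rule in Li (2021). **No condition is placed on $p$ or $\Sigma$ unless stated.** They may vary with $\gamma$, as may $N$ and $\delta$, so all statements are uniform in these quantities.

### 3.1 Thresholds and delays

Let $\Lambda(s)=-\frac12\log\det(I-2s\Sigma)-s\,\mathrm{tr}\,\Sigma$, with $\Lambda(s)=\infty$ if $2s\|\Sigma\|\ge1$. For a symmetric matrix or Hilbert-Schmidt operator $A$ with eigenvalues $\alpha_j$, define

$$\beta_y(A)=\inf_{s>0}\frac1s\Big\{y+\sum_j\Lambda(s\alpha_j)\Big\}.\tag{3.2}$$

Write $\beta_y$ for its value at the scalar $A=1$, and set $\beta=\beta_x$. We index changes by

$$d=d(\delta)=\beta/\Delta^2 .$$

For an aggregator $N$, let $V=\{v:v'z\le N(z)\text{ for all }z\}$, $C_v=\sum_kv_kC_k$, and

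$$B=B(N)=\max_{v\in V}\beta_x(C_v),\qquad R(l)=\Delta^2He^{u_l}N\{\mathbf e(u_l)\},\qquad\bar k=\lfloor H/2\rfloor .$$

**Proposition 2.** Fix $\epsilon\in(0,1)$, and let $1\le l<H$.

(a) The threshold satisfies $b\sim B$.

(b) If $R(l)\le(1-\epsilon)B$, then $\mathrm{EDD}(T_N,\delta)\ge\{1-o(1)\}l$.

(c) If $l\to\infty$, $l=o(H)$, $R(l)\ge(1+\epsilon)B$ and $R(\bar k)/(B\log H)\to\infty$, then $\mathrm{EDD}(T_N,\delta)\le l+o(1)$.

The last condition in (c) guards against a change that leaves the window undetected, after which the rule waits for a false alarm. Ray Choudhury and Xie (2026) also separate this contribution to the delay.

From now on, we consider the changes with

$$d_0\le d\le d_1,\qquad\text{where }d_0\to\infty\text{ and }d_1\le H/(\log H)^2,\tag{3.3}$$

and put $L=\log(d_1/d_0)$.

**Theorem 1.** Uniformly over (3.3), $\mathrm{EDD}(T_{\max},\delta)\sim d$, and every aggregator has $\mathrm{EDD}(T_N,\delta)\ge\{1-o(1)\}d$. For equal weights,

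$$\mathrm{EDD}(T_{\rm sum},\delta)\sim\Big\{\frac{2\kappa Hd}{\log(H/d)}\Big\}^{1/2},$$

where $\kappa$ does not depend on $\delta$ and $1/2-o(1)\le\kappa\le(\pi^2/3-3)^{1/2}+o(1)$.

Thus the delay of $T_{\rm sum}$ scales as $\Delta^{-1}$ up to a logarithm, rather than as the $\Delta^{-2}$ suggested by Theorem 2 of Li (2021). The proof also shows that the null variance of $\sum_kU_{k,n}$ is asymptotic to $2(\pi^2/3-3)H^2\,\mathrm{tr}(\Sigma^2)$. The formula in Proposition 1 of that paper omits the covariances.

### 3.2 Minimax weights

By Theorem 1, the worst-case loss of a rule relative to $T_{\max}$ is measured by

$$\mathcal R(T)=\sup\{\mathrm{EDD}(T,\delta)/d(\delta):d_0\le d(\delta)\le d_1\}.$$

Fix $q\in[1,\infty)$, with conjugate exponent $q'$. On an interval $I$ of length $L$, let $\omega=\omega_I$ be the measure with density $q/2$ and an additional mass $1/2$ at each endpoint. Direct integration gives

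$$\int e^{-q|u-t|}\,\omega(du)=1\qquad(t\in I).\tag{3.4}$$

For a finite measure $v\ge0$, let $K_v$ be the operator on $L^2(v)$ with kernel $e^{-|u-t|/2}$. Define

$$\rho_q=\beta^{-1}\sup\{\beta_x(K_{\phi\omega}):\ \phi\ge0,\ \|\phi\|_{L^{q'}(\omega)}\le1\}.\tag{3.5}$$

This number depends only on $q$, $L$, $\Sigma$ and $\gamma$.

Let $k(t)$ be an index minimizing $|u_k-t|$. For $a>0$, put $I_a=[\log(ad_0/H),\log(ad_1/H)]$ and

$$w_k(a)=\omega_{I_a}\{t:k(t)=k\}+(\log H)^{-q/4}\,1\{k=\bar k\}.\tag{3.6}$$

To first order, these weights are $q/(2k)$ for $ad_0<k<ad_1$ and $1/2$ at the two ends. The small weight at $\bar k$ secures the last condition of Proposition 2(c).

**Theorem 2.** Under (3.1) and (3.3), for every fixed $q\ge1$,

$$\inf_{w\ge0}\mathcal R(T_{q,w})\sim\rho_q .$$

For each fixed $\epsilon\in(0,1)$, the weights (3.6) with $a=(1+\epsilon)\rho_q$ satisfy $\mathcal R(T_{q,w})\le\{1+\epsilon+o(1)\}\rho_q$.

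To evaluate $\rho_q$, introduce the effective dimension $r=\mathrm{tr}(\Sigma^2)/\|\Sigma\|^2\le p$ and the constants

$$c_q(L)=\sup\{\|h\|_{L^q(\omega)}:\mathcal E(h)\le1\},\qquad\mathcal E(h)=\frac12\int_{\mathbb R}(h^2+h'^2).$$

Here $\omega$ is the measure belonging to the exponent $q$ and the length $L$.

**Theorem 3.** (a) For every $p$ and $\Sigma$,

$$1\le c_{2q}(L/2)^2\le\rho_q\le c_q(L)\le1+q\sqrt L .$$

If $r/x\to\infty$, then $\rho_q\sim c_q(L)$. If $r(1+L)/x\to0$, in particular if $p$ is fixed, then $\rho_q\sim c_{2q}(L/2)^2$.

(b) For $q=1$, we have $\rho_1=\beta_x(K_\omega)/\beta$. The nonzero eigenvalues of $K_\omega$ are $2\cos^2\vartheta_j$, where the $\vartheta_j$ are the solutions in $(0,\pi/2)$ of

$$(L/2)\tan\vartheta_j+4\vartheta_j=j\pi,\qquad j=1,2,\dots$$

Moreover, $\rho_1$ is within absolute constant factors of $1+\{L\min(1,r/x)\}^{1/2}$.

(c) We have $c_1(L)=(1+L/2)^{1/2}$ and $c_2(L)=\sqrt2\cos\vartheta$, where $\vartheta\in(0,\pi/4]$ solves $L\tan\vartheta+4\vartheta=\pi$. As $L\to\infty$,

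$$c_q(L)\sim\sqrt2\,(q/2)^{1/q}L^{1/q-1/2}\qquad(1\le q\le2),$$

$$c_q(L)\to\sqrt2\,\Big\{\frac q{q-2}\,\mathrm{Beta}\Big(\frac q{q-2},\frac12\Big)\Big\}^{1/q-1/2}\qquad(q>2).$$

For $q\ge2$, the limit is an upper bound for every $L$.

The source of the dimension effect is visible in (3.2). In fixed dimension, the threshold of a sum is governed by the largest eigenvalue of $K_\omega$, which stays below $2$. In high dimension it is governed by the Hilbert-Schmidt norm, to which all scales contribute.

### 3.3 General quadratic statistics

In high dimension, signed weights and other quadratic statistics do not remove the loss. For a nonzero symmetric matrix $A$ with $A\mathbf 1=0$, put $Q_n(A)=\sum_{i,j}A_{ij}Y_i'Y_j-\mathrm{tr}A\,\mathrm{tr}\,\Sigma$. Let $\mathcal T_M$ be the class of all rules

$$T=\inf\{n\ge1:|Q_n(A_i)|>b_i\text{ for some }i\le M\}$$

with $\mathrm E_\infty T\ge\gamma$.

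**Theorem 4.** Assume (3.1), (3.3), $r/x\to\infty$ and $1\le M\le H$. Then

$$\inf_{T\in\mathcal T_M}\mathcal R(T)\sim\Big(1+\frac L{2M}\Big)^{1/2}.$$

Hence $M$ quadratic statistics can match the max-type rule throughout (3.3) if and only if $L/M\to0$.

## 4. Numerical Values

Table 1 lists the constants of Theorem 3 for a wide range of change magnitudes. They are evaluated from the formulas and are not simulation results.

**Table 1.** The minimax ratio $\rho_q$ as $L\to\infty$.

| $q$ | $1$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| Fixed $p$ | $2$ | $1.36$ | $1.22$ | $1.13$ | $1.09$ |
| $r/\log\gamma\to\infty$ | $0.71L^{1/2}$ | $1.17L^{1/6}$ | $1.41$ | $1.16$ | $1.11$ |

If $\Delta$ is known within a factor of ten, then $L=\log100$. The best sum then loses a factor $1.57$ in fixed dimension and $1.82$ in high dimension. The best sum of squares loses at most $1.33$ in any dimension.

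## 5. Conclusion and discussion

In fixed dimension, reweighting brings the sum-type rule within a factor $2$ of the max-type rule. In high dimension, summation has an unbounded cost of its own, and $q=2$ is the smallest power that keeps the cost bounded. These conclusions concern sums of U-statistics and their powers. They do not apply to the Shiryayev-Roberts procedure, which exponentiates before adding.

The results are of first order, and the thresholds are calibrated with the true $\Sigma$. We have not treated the error from estimating a threshold. Nor do we cover an ARL that is polynomial in $H$, where the largest noise fluctuation within one window can be comparable to the threshold.

## Appendix: Technical Details

### A.1. Proof of Proposition 1

For $j\le k$, we have $\psi_j'\psi_k=j(H-k)/\{H(g_jg_k)^{1/2}\}=e^{-(u_k-u_j)/2}$. Let $P_k$ and $\bar P_k$ be the orthogonal projections onto the zero-sum vectors supported on the first $k$ and the last $H-k$ coordinates, respectively. Comparing entries gives

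$$C_k=\psi_k\psi_k'-D_k,\qquad D_k=\frac{H-k}{H(k-1)}P_k+\frac k{H(H-k-1)}\bar P_k .$$

Here $0\le D_k\le I$ and $D_k\mathbf 1=D_k\psi_k=0$. This proves (a).

For $i\le j<k$, we have $\chi_i'P_k\chi_j=i(k-j)/k$, and so

$$\frac{\psi_i'D_k\psi_j}{(\psi_i'\psi_k)(\psi_j'\psi_k)}=\frac{k-j}{j(k-1)}\in[0,1/j].$$

The case $k<i\le j$ is symmetric, and the ratio is zero if $i\le k\le j$. In particular, $\|D_k\psi_j\|^2\le\psi_j'D_k\psi_j\le(\psi_j'\psi_k)^2$. This proves (b).

The projections have ranks $k-1$ and $H-k-1$, so $\|D_k\|_F^2\le1/(k^*-1)$. For $j\ne k$, we have $|u_j-u_k|\ge\log(1+1/k^*)\ge\|D_k\|_F^2/3$, and likewise with $j$ and $k$ exchanged. Also $\|\psi_j\psi_j'-\psi_k\psi_k'\|_F^2\le2|u_j-u_k|$ by (a). Since $\sqrt2+2\sqrt3<5$, part (c) follows. ∎

### A.2. A lemma on Gaussian quadratic forms

Let $\varepsilon_1,\dots,\varepsilon_H$ be independent $\mathrm N_p(0,\Sigma)$ under $\mathrm P$, and put $Q(A)=\sum A_{ij}\varepsilon_i'\varepsilon_j-\mathrm{tr}A\,\mathrm{tr}\,\Sigma$. Then $\log\mathrm Ee^{sQ(A)}=\sum_j\Lambda(s\alpha_j)$. Part (a) below is the entropy duality for Chernoff bounds (Ahmadi-Javid 2012), and the upper bound in (c) follows Laurent and Massart (2000).

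**Lemma 1.** Let $A\ne0$ be symmetric. Parts (b) and (c) also hold for Hilbert-Schmidt operators.

(a) We have $\mathrm P\{Q(A)>\beta_y(A)\}\le e^{-y}$ and

$$\beta_y(A)=\max\{\tilde{\mathrm E}Q(A):\mathrm{KL}(\tilde{\mathrm P}\|\mathrm P)\le y\}.$$

The maximum is attained by a law $d\tilde{\mathrm P}\propto e^{sQ(A)}d\mathrm P$ with $s>0$. If $A\ge0$, this law satisfies, for every symmetric $A_1$,

$$\tilde{\mathrm E}Q(A_1)=\mathrm{tr}(A_1F),\qquad F=\sum_{m\ge1}(2s)^m\,\mathrm{tr}(\Sigma^{m+1})A^m.\tag{A.1}$$

Moreover, $\beta_y(A)$ is sublinear in $A$, and $\beta_{cy}(A)\le c\beta_y(A)$ for $c\ge1$.

(b) If $A_1\ge0$ and $|\mathrm{tr}A^m|\le\mathrm{tr}A_1^m$ for all $m\ge2$, then $\beta_y(A)\le\beta_y(A_1)$. In particular, $\beta_y(A)\le\|A\|_F\beta_y$, and $\beta_y(A)\ge\|A\|\beta_y$ if $A\ge0$.

(c) Put $\sigma_2=\|A\|_F\|\Sigma\|_F$ and $\sigma_\infty=\|A\|\|\Sigma\|$. Then $|\beta_y(A)-2\sigma_2\sqrt y|\le2\sigma_\infty y$. If $A\ge0$, then also $\beta_y(A)\ge2\max(\sigma_2\sqrt y,\sigma_\infty y)$.

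(d) There is a universal function $\eta_y$, tending to zero as $y\to\infty$, such that

$$\mathrm P\{Q(A)>(1-\eta_y)\beta_y(A)\}\ge e^{-(1+\eta_y)y}.$$

*Proof.* Write $Q=Q(A)=\sum_ia_i(\xi_i^2-1)$ with independent standard normal $\xi_i$. Tilting by $e^{sQ}$ changes the variance of $\xi_i$ to $1+t_i$, where $t_i=2sa_i/(1-2sa_i)$. The divergence $\frac12\sum_i\{t_i-\log(1+t_i)\}$ increases continuously from $0$ to $\infty$ over the admissible $s$. Choose $s$ so that it equals $y$.

Then $s\tilde{\mathrm E}Q=y+\log\mathrm Ee^{sQ}$, whereas every law satisfies $s'\tilde{\mathrm E}Q\le\mathrm{KL}+\log\mathrm Ee^{s'Q}$ for all $s'>0$. This proves the variational formula and sublinearity, and Markov's inequality gives the tail bound. For $A\ge0$, the tilted covariance matrix is $\sum_{m\ge0}(2s)^mA^m\otimes\Sigma^{m+1}$, which gives (A.1). The last claim in (a) follows from (3.2) and $\Lambda\ge0$.

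Part (b) follows from the expansion

$$\sum_j\Lambda(s\alpha_j)=\sum_{m\ge2}\frac{(2s)^m}{2m}\,\mathrm{tr}(\Sigma^m)\,\mathrm{tr}(A^m).$$

For (c), use $-\frac12\log(1-2t)-t=\int_0^t2u(1-2u)^{-1}du$. It shows that $\sum_j\Lambda(s\alpha_j)$ is at least $s^2\sigma_2^2/(1+2s\sigma_\infty)$, and is at most $s^2\sigma_2^2/(1-2s\sigma_\infty)$ when $2s\sigma_\infty<1$. If $A\ge0$, the sum is at least $s^2\sigma_2^2$ and is infinite when $2s\sigma_\infty\ge1$. Now optimize over $s$.

For (d), keep the $s$ chosen above, so that $s\beta_y(A)\ge y$. Define a law $\mathrm P^*$ under which the $\xi_i$ are independent, with

$$\xi_i\sim\mathrm N(0,1+t_i)\ \text{ if }t_i\le\sqrt y,\qquad\xi_i\sim\mathrm N(\sqrt{t_i},1)\ \text{ otherwise}.$$

Then $\mathrm E^*Q=\beta_y(A)$, and $\ell=\log(d\mathrm P^*/d\mathrm P)$ has mean $\{1+o(1)\}y$ under $\mathrm P^*$. An index of the first kind contributes

$$t_i^2/2\le(1+\sqrt y)\{t_i-\log(1+t_i)\}$$

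to the variances of both $\ell$ and $sQ$. An index of the second kind contributes $O(t_i)$, since $0<sa_i<1/2$. Both variances are therefore $O(y^{3/2})$. With $\mathrm P^*$-probability at least $1/2$, both variables lie within $O(y^{3/4})$ of their means. Integrating $e^{-\ell}$ over this event proves (d). ∎

### A.3. Proof of Proposition 2

Without a change, $U_n$ has the law of $U=(Q(C_k))_k$. Since $N(z)=\max_{v\in V}v'z$, Lemma 1(a) gives

$$B=\max\{N(\tilde{\mathrm E}U):\mathrm{KL}(\tilde{\mathrm P}\|\mathrm P)\le x\}.\tag{A.2}$$

For $A=\psi_j\psi_j'$ and $y=x$, the matrix in (A.1) is $\beta\psi_j\psi_j'$. Hence Proposition 1(b) yields

$$(1-1/j^*)\,\beta N\{\mathbf e(u_j)\}\le B.\tag{A.3}$$

Every $u_k$ is within distance $1$ of one of $O(\log H)$ points $u_j$ with $j^*\ge2$. Therefore, for all $v\in V$,

$$\sum_k|v_k|\le N(\mathbf 1)=O(\beta^{-1}B\log H).\tag{A.4}$$

*Lower bound on $b$.* Let $\alpha=\mathrm P\{N(U)>b\}$. Disjoint windows are independent, so $\gamma\le H/\alpha$. Thus $\alpha\le He^{-x}$. Fix $\eta\in(0,1)$, and apply Lemma 1(d) with $y=(1-\eta)x$ to the matrix $C_v$ that attains $B$. Since $\log H=o(x)$,

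$$b\ge\{1-o(1)\}\beta_y(C_v)\ge\{1-\eta-o(1)\}B .$$

*Upper bound on $b$.* Fix $\eta\in(0,1/2)$, and put $\theta=(\eta/\log H)^2$. Choose a map $k\mapsto\hat k$ on $\{2,\dots,H-2\}$ that satisfies $|u_k-u_{\hat k}|\le\theta$ and takes $J=O(\theta^{-1}\log H)$ values. By (3.1), $J=o(x)$. Put $\hat U=(U_{\hat k})_k$.

By Proposition 1(c) and Lemma 1, $\max_k|U_k-U_{\hat k}|\le10\sqrt\theta\,\beta$ outside an event of probability $2He^{-2x}$. When this bound holds, (A.4) gives $N(U-\hat U)=O(\eta B)$. Similarly, for $v\in V$,

$$\beta_x\Big(\sum_kv_kC_{\hat k}\Big)\le B+5\sqrt\theta\,\beta\sum_k|v_k|\le\{1+O(\eta)\}B .$$

Now $N(\hat U)$ is a seminorm of $J$ variables. An $\eta$-net of its dual ball provides a set $V_0\subset V$ of at most $(3/\eta)^J$ points with $(1-\eta)N(\hat U)\le\max_{v\in V_0}v'\hat U$. Applying Lemma 1(a) at level $(1+\eta)x$ gives

$$\mathrm P[N(U)>\{1+O(\eta)\}B]\le(3/\eta)^Je^{-(1+\eta)x}+2He^{-2x}=o(1/\gamma).$$

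By a union bound over time, the ARL at this threshold eventually exceeds $\gamma$. Hence $b\le\{1+O(\eta)\}B$. The implied constants are absolute, so letting $\eta\downarrow0$ proves (a).

*Fluctuations after the change.* At time $\tau+j$, with $1\le j<H$, write $Y_i=\mu_0+(\chi_j)_i\delta+\varepsilon_i$. Then

$$U_{k,\tau+j}=\Delta^2g_j\,\psi_j'C_k\psi_j+2g_j^{1/2}\sum_i(C_k\psi_j)_i\,\delta'\varepsilon_i+Q(C_k).\tag{A.5}$$

Put $S_{jk}=\Delta^2g_je^{-|u_j-u_k|}$ and $\eta=\epsilon/4$. The middle term is normal with variance at most $8\|\Sigma\|S_{jk}$. Outside an event of probability $4e^{-y}$, the last two terms together have absolute value at most

$$4(\|\Sigma\|S_{jk}y)^{1/2}+\sqrt2\,\beta_y\le\eta S_{jk}+(2/\eta+\sqrt2)\beta_y .$$

Take a union bound over $j$ and $k$, and use (A.4) and $g_j=He^{u_j}(1-j/H)^2$. With probability at least $1-4H^2e^{-y}$, we have for all $j$

$$(1-1/j^*-\eta)(1-j/H)^2R(j)-Z_y\le N(U_{\tau+j})\le(1+\eta)R(j)+Z_y,\tag{A.6}$$

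where $Z_y=O(\beta_y\beta^{-1}B\log H)$ is deterministic.

Lemma 1(c) gives $\beta_y\le2(y/x)^{1/2}\beta$ for $y\le x$. Thus $Z_{4\log H}=o(B)$ by (3.1). Also $Z_{3x}=O(B\log H)$.

The function $R$ is nondecreasing, because each coordinate of $e^t\mathbf e(t)$ is nondecreasing in $t$. Under the assumption of (b), part (a) and (A.6) with $\tau=0$ and $y=4\log H$ give $\mathrm P_0(T_N>l)\to1$. This proves (b).

*Upper bound on the delay.* Let $G_j=\{N(U_{\tau+j})\le b\}$. Under the assumptions of (c), (A.6) with $y=4\log H$ and $y=3x$ gives, eventually,

$$\mathrm P_\tau(G_l)\le4H^{-2},\qquad\mathrm P_\tau(G_{\bar k})\le\gamma^{-2}.$$

Let $T'=\inf\{n\ge1:N(U_{\tau+2H+n})>b\}$. It is independent of $G_{\bar k}$, and it has mean $\gamma$ by location invariance. We have

$$T_N-\tau-l\le H\,1_{G_l}+(2H+T')\,1_{G_{\bar k}}.$$

The right side has mean $o(1)$ and is independent of $\{T_N>\tau-H\}$. It therefore suffices to show that $s_n=\mathrm P_\infty(T_N>n)$ satisfies $s_{n-H}\le2s_n$ for all $n$.

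This holds for $n\le0$. Independence of disjoint windows gives $s_{n-H}-s_n\le H\alpha\,s_{n-2H}$. Since $H\alpha\le H^2/\gamma\le1/4$ eventually, the claim follows by induction. ∎

### A.4. Proof of Theorem 1

For $l=\lfloor(1-2\epsilon)d\rfloor$, (A.3) gives $R(l)\le\{1-2\epsilon+o(1)\}B$. Proposition 2(b) proves the general lower bound.

For $N_{\max}$, Lemma 1(b) gives $B\le\beta$. Also $N_{\max}\{\mathbf e(u_l)\}\ge1-o(1)$ when $l^*\to\infty$. Proposition 2(c) therefore applies with $l=\lceil(1+2\epsilon)d\rceil$.

For equal weights, put $\kappa=B/(H\beta)$ and $\Psi=\sum_k\psi_k\psi_k'$. Then $\|C_{\mathbf 1}-\Psi\|_F=O(\sqrt H)$, and

$$H^{-2}\|\Psi\|_F^2\to2\iint_{0<s<t<1}\frac{s(1-t)}{t(1-s)}\,ds\,dt=\frac{\pi^2}3-3 .$$

The vector with entries $(H+1)/2-i$ has inner product $Hg_k^{1/2}/2$ with $\psi_k$. Its Rayleigh quotient for $\Psi$ is thus $H/2+O(1)$. Lemma 1(b) and sublinearity give the bounds on $\kappa$.

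If $l\to\infty$ and $l=o(H)$, then

$$\sum_ke^{-|u_k-u_l|}=\frac l{H-l}\sum_{k>l}\Big(\frac Hk-1\Big)+O(l)\sim l\log(H/l).$$

Hence $R(l)/B\sim l^2\log(H/l)/(\kappa Hd)$. Moreover, $R(\bar k)/B$ is of order $H/d\ge(\log H)^2$. Apply Proposition 2 with $l$ equal to $1\pm\epsilon$ times the asserted delay, rounded to an integer. ∎

### A.5. Proof of Theorem 2

We use $1\le\rho_q=O(\sqrt{\log H})$, which is proved independently in A.6. Let $a=(1\pm\epsilon)\rho_q$. By (3.3), uniformly for $t\in I_a$, we have $k(t)\sim He^t\to\infty$ and $k(t)=o(H)$. Consequently

$$\theta=\sup_{t\in I_a}|u_{k(t)}-t|\to0 .$$

Write $\Psi_v=\sum_kv_k\psi_k\psi_k'$. For a measure $v\ge0$ on $I_a$, let $\bar v$ be its image under $t\mapsto k(t)$. The trace of $K_v^m$ is the integral of a cyclic product of $m$ kernels. Moving each point $t$ to $u_{k(t)}$ turns this trace into $\mathrm{tr}\,\Psi_{\bar v}^m$ and changes it by a factor in $[e^{-m\theta},e^{m\theta}]$. Lemma 1(b) gives

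$$e^{-\theta}\beta_x(K_v)\le\beta_x(\Psi_{\bar v})\le e^\theta\beta_x(K_v).\tag{A.7}$$

*Upper bound.* Let $a=(1+\epsilon)\rho_q$ and $N=N_{q,w(a)}$. Let $w^\circ$ and $N^\circ$ be the weights and the aggregator without the extra term at $\bar k$.

Every dual vector of $N^\circ$ has the form $v_k=\phi_kw_k^\circ$ with $\|\phi\|_{L^{q'}(w^\circ)}\le1$. Proposition 1(c) and Hölder's inequality give

$$\|C_v-\Psi_v\|_F\le\Big[\int\{k(t)-1\}^{-q/2}\omega(dt)\Big]^{1/q}=O(d_0^{-1/2}).$$

All $\psi_j'\psi_k$ are positive, so $|\mathrm{tr}\,\Psi_v^m|\le\mathrm{tr}\,\Psi_{|v|}^m$. By Lemma 1(b), (A.7) and (3.5), we get $\beta_x(\Psi_v)\le e^\theta\rho_q\beta$. Since $N(z)\le N^\circ(z)+(\log H)^{-1/4}|z_{\bar k}|$, formula (A.2) yields

$$B(N)\le\{1+o(1)\}\rho_q\beta.\tag{A.8}$$

Given $d\in[d_0,d_1]$, put $t=\log(ad/H)\in I_a$ and $l=k(t)\sim ad$. By (3.4), $N\{\mathbf e(u_l)\}\ge e^{-2\theta}$. Hence

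$$R(l)\ge\{1-o(1)\}a\beta\ge\{1+\epsilon-o(1)\}B .$$

Finally, $R(\bar k)\ge\{1-o(1)\}\beta(\log H)^{7/4}$, whereas $B\log H=O\{\beta(\log H)^{3/2}\}$. Proposition 2(c) gives $\mathrm{EDD}\le\{1+o(1)\}ad$.

*Lower bound.* Let $a=(1-\epsilon)\rho_q$, and let $N=N_{q,w}$ with arbitrary $w\ge0$. We construct a null fluctuation whose $q$th power is a positive mixture of the $q$th powers of the bumps $\mathbf e(t)$.

Choose $v=\phi\omega$ on $I_a$ that attains (3.5) up to a factor $1-o(1)$. Apply Lemma 1(a) with $A=\Psi_{\bar v}$ and $y=x$. Expanding the powers in (A.1) gives

$$F=\sum_{i,j\in k(I_a)}\zeta_{ij}\psi_i\psi_j',\qquad\zeta_{ij}\ge0 .$$

Define, for all real $u$,

$$f(u)=\sum_{i,j}\zeta_{ij}\,e^{-|u-u_i|/2-|u-u_j|/2}.$$

By Proposition 1(b), $\tilde{\mathrm E}U_k=\mathrm{tr}(C_kF)\ge\{1-o(1)\}f(u_k)$, uniformly over all $2\le k\le H-2$. Thus (A.2) gives

$$B^q\ge\{1-o(1)\}\sum_kw_kf(u_k)^q.\tag{A.9}$$

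Each summand of $f$ is a multiple of $e^u$ on the left, constant in the middle, and a multiple of $e^{-u}$ on the right. Therefore $|f'|\le f$ and $f''\le f$ away from finitely many points, at which $f'$ jumps downward. In particular, $\log f$ is $1$-Lipschitz. By (A.7) and Hölder's inequality,

$$\{1-o(1)\}\rho_q\beta\le\beta_x(\Psi_{\bar v})=\mathrm{tr}(\Psi_{\bar v}F)=\sum_k\bar v_kf(u_k)\le e^\theta\|f\|_{L^q(\omega)}.\tag{A.10}$$

Since $q\ge1$, we have, in the sense of distributions,

$$(f^q)''=qf^{q-1}f''+q(q-1)f^{q-2}f'^2\le q^2f^q .$$

Thus $\nu=\{q^2f^q-(f^q)''\}/(2q)$ is a positive measure. It is supported within distance $\theta$ of $I_a$, because $f$ is a multiple of $e^{\pm u}$ outside that set. The Green function of $q^2-d^2/du^2$ is $e^{-q|u|}/(2q)$, and $f$ is bounded, so

$$f(u)^q=\int e^{-q|u-t|}\,\nu(dt).\tag{A.11}$$

Integrate (A.11) over $u$, and use $f(t+u)\ge e^{-|u|}f(t)$ at the two endpoints $t$ of $I_a$. This gives

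$$\nu(\mathbb R)=\frac q2\int_{\mathbb R}f^q\ge\int f^q\,d\omega\ge\{1-o(1)\}(\rho_q\beta)^q,$$

where the last step is (A.10). On the other hand, (A.9) and (A.11) give

$$B^q\ge\{1-o(1)\}\int N\{\mathbf e(t)\}^q\,\nu(dt).$$

Hence some $t$ in the support of $\nu$ satisfies

$$N\{\mathbf e(t)\}\le\{1+o(1)\}B/(\rho_q\beta).$$

Moving $t$ by $O(\theta)$ preserves this bound, so we may take $t\in I_a$. Choose a change with $d=He^t/a\in[d_0,d_1]$, and let $l=k(t)\sim ad$. Then $R(l)\le\{1-\epsilon+o(1)\}B$. Proposition 2(b) gives $\mathcal R(T_{q,w})\ge\{1-\epsilon-o(1)\}\rho_q$. Letting $\epsilon\downarrow0$ completes the proof. ∎

### A.6. Proof of Theorem 3

Take $I=[0,L]$. The Hilbert space with squared norm $\mathcal E$ has reproducing kernel $e^{-|u-t|}$. Consequently

$$\|K_v\|_F=\sup_{\mathcal E(h)\le1}\int h\,dv,\qquad\|K_v\|=\sup_{\mathcal E(h)\le1}\int h(u/2)^2\,v(du).$$

Put $v=\phi\omega$ and maximize over $\phi$ as in (3.5). The first supremum becomes $c_q(L)$. The second becomes $c_{2q}(L/2)^2$, because $u\mapsto u/2$ carries the measure for $(q,L)$ to the measure for $(2q,L/2)$. Lemma 1(b) now gives the two inner inequalities in (a).

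By (3.4), the function $h(u)=e^{-|u|}$ shows that $c_q(L)\ge1$ for all $q$ and $L$. If $\mathcal E(h)\le1$, then $|h|\le1$ and $\int h^2\le2$. Thus $c_q(L)^q\le1+(q/2)\sqrt{2L}$. This proves the outer inequalities.

If $r/x\to\infty$, Lemma 1(c) gives

$$\beta_x(A)\sim\|A\|_F\,\beta\quad\text{uniformly in }A\ne0.\tag{A.12}$$

For any $r$, it gives $\beta_x(K_v)/\beta\le\|K_v\|+\|K_v\|_F(r/x)^{1/2}$. These two facts prove the remaining claims in (a).

For $q=1$, the traces of $K_{\phi\omega}^m$ increase with $\phi$, so $\phi=1$ is optimal. By (3.4), $\|K_\omega\|_F^2=\omega(I)=1+L/2$, which identifies $c_1(L)$.

Rescale to $[0,\ell]$ with $\ell=L/2$. The kernel becomes $e^{-|u-t|}$, and the measure has density $1$ and end masses $1/2$. The row integrals of the kernel are below $2$, so every nonzero eigenvalue has the form $\lambda=2\cos^2\vartheta$ with $0<\vartheta<\pi/2$. The eigenvalue equation is equivalent to

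$$\lambda(h-h'')=2h,\qquad h'(0)=(1-1/\lambda)h(0),\qquad h'(\ell)=-(1-1/\lambda)h(\ell).$$

Since $1-1/\lambda=\tan\vartheta\cot2\vartheta$, the first two conditions give $h(u)\propto\sin(u\tan\vartheta+2\vartheta)$. The third holds exactly when $\ell\tan\vartheta+4\vartheta$ is a multiple of $\pi$.

The largest eigenvalue is $c_2(\ell)^2$, which gives the formula for $c_2$. As $1\le\|K_\omega\|<2$, Lemma 1(c) shows that $\rho_1$ is of order $[\{(1+L)r\}^{1/2}+x^{1/2}]/(r^{1/2}+x^{1/2})$. This proves (b).

For $q\le2$, take $h$ constant on $I$ with exponential tails to get a lower bound, and use Hölder's inequality to get an upper bound:

$$\frac{(1+qL/2)^{1/q}}{(1+L/2)^{1/2}}\le c_q(L)\le\Big(1+\frac q2\,2^{q/2}L^{1-q/2}\Big)^{1/q}.$$

The two bounds have the asserted asymptotic form.

For $q>2$, we use the sharp inequality of Sz.-Nagy (1941) in the following form. The ratio $\|h\|_{L^q(\mathbb R)}/\mathcal E(h)^{1/2}$ is maximized over $H^1(\mathbb R)$ by

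$$h_0(u)=\cosh\{(q-2)u/2\}^{-2/(q-2)}.$$

This function satisfies $h_0'^2=h_0^2-h_0^q$ and $h_0''=h_0-(q/2)h_0^{q-1}$. Hence

$$2\mathcal E(h_0)=\frac q2\int h_0^q=\frac q{q-2}\,\mathrm{Beta}\Big(\frac q{q-2},\frac12\Big).$$

Replacing any $h$ outside $I$ by the tails $h(0)e^u$ and $h(L)e^{L-u}$ does not increase $\mathcal E(h)$. After this replacement, $\int|h|^qd\omega=(q/2)\int_{\mathbb R}|h|^q$. So $c_q(L)$ is at most the stated limit. The test function $h_0(u-L/2)$ proves convergence to it. ∎

### A.7. Proof of Theorem 4

Put $\rho=\{1+L/(2M)\}^{1/2}$.

*Upper bound.* Let $a=(1+\epsilon)\rho$, and divide $I_a$ into $M$ equal intervals. Form the weights (3.6) with $q=1$ on each piece, and let $N$ be the maximum of the resulting $M$ aggregators. Then $T_N\in\mathcal T_M$.

By (A.2), $B(N)$ is the largest of the $M$ individual values. The proof of (A.8) and Theorem 3 bound each of them by $\{1+o(1)\}\rho\beta$. Also $N\{\mathbf e(t)\}\ge1-o(1)$ on $I_a$. Proposition 2(c) applies as in A.5 and gives $\mathcal R(T_N)\le\{1+o(1)\}a$.

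*Lower bound.* Let $T\in\mathcal T_M$, normalized so that $\|A_i\|_F=1$. The lower bound on the threshold in A.3, together with (A.12), gives $b_i\ge\{1-o(1)\}\beta$ for all $i$.

Put $z_j=He^{u_j}\ge g_j$ and $E_j=z_j\psi_j\psi_j'$, with $z_0=0$ and $E_0=0$. Since $\mathrm{tr}(E_jE_k)=\min(z_j,z_k)^2$, the matrices $E_j$ have orthogonal increments. Let

$$W_i(z_j)=\max_{k\le j}|\mathrm{tr}(A_iE_k)|.$$

Its increments are bounded by $|\mathrm{tr}\{A_i(E_j-E_{j-1})\}|$, so Bessel's inequality gives

$$\sum_j\frac{\{W_i(z_j)-W_i(z_{j-1})\}^2}{z_j^2-z_{j-1}^2}\le1 .$$

Interpolate $W_i(z)$ linearly in $z^2$, keep it constant beyond $z_{H-1}$, and set $h_i(u)=W_i(He^u)/(He^u)$. A change of variables identifies the last sum with $\frac12\int(h_i+h_i')^2=\mathcal E(h_i)$.

Put $\eta=(1+\epsilon)/\rho$. If the set $\{h_i\ge\eta\}$ is nonempty and has Lebesgue measure $\ell$, then

$$1\ge\mathcal E(h_i)\ge\eta^2(1+\ell/2).$$

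Indeed, the set contributes at least $\eta^2\ell/2$, and each of the two outer half-lines contributes at least $\eta^2/2$. Each such set is therefore empty or has measure below $L/M$. Together they cannot cover $I_a$ for $a=(1-\epsilon)\rho$.

Choose an uncovered $t\in I_a$ and a change with $d=He^t/a$ and $\tau=0$. Let $l=\max\{j:z_j\le ad\}$, so that $l\sim ad$. For $j\le l$ and $i\le M$,

$$|\mathrm E_0Q_j(A_i)|=\Delta^2g_j|\psi_j'A_i\psi_j|\le\Delta^2W_i(ad)\le a\eta\beta=(1-\epsilon^2)\beta .$$

Decompose $Q_j(A_i)$ as in (A.5). The normal term has variance at most $4\|\Sigma\|\Delta^2ad\le2a\beta^2/x$, which is $o(\beta^2/\log H)$. The centered quadratic term is bounded in absolute value by $\beta_{4\log H}=o(\beta)$, except with probability $2H^{-4}$.

There are at most $H^2$ pairs $(i,j)$, so $\mathrm P_0(T>l)\to1$. Hence $\mathcal R(T)\ge\{1-\epsilon-o(1)\}\rho$, and we let $\epsilon\downarrow0$. ∎

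## Reference

Ahmadi-Javid, A. (2012), "Entropic value-at-risk: a new coherent risk measure," *Journal of Optimization Theory and Applications*, 155, 1105-1123.

Anderson, T. W. and Darling, D. A. (1952), "Asymptotic theory of certain 'goodness of fit' criteria based on stochastic processes," *The Annals of Mathematical Statistics*, 23, 193-212.

Chen, Y., Wang, T. and Samworth, R. J. (2022), "High-dimensional, multiscale online changepoint detection," *Journal of the Royal Statistical Society, Series B*, 84, 234-266.

Gastwirth, J. L. (1966), "On robust procedures," *Journal of the American Statistical Association*, 61, 929-948.

Grenander, U. (1950), "Stochastic processes and statistical inference," *Arkiv för Matematik*, 1, 195-277.

Horváth, L. and Rice, G. (2020), "Limit results for $L^p$ functionals of weighted CUSUM processes," arXiv:2010.02476.

Kim, D. and Perron, P. (2009), "Assessing the relative power of structural break tests using a framework based on the approximate Bahadur slope," *Journal of Econometrics*, 149, 26-51.

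Laurent, B. and Massart, P. (2000), "Adaptive estimation of a quadratic functional by model selection," *The Annals of Statistics*, 28, 1302-1338.

Li, J. (2021), "Max-type and sum-type procedures for online change-point detection in the mean of high-dimensional data," arXiv:2107.11931.

Page, E. S. (1954), "Continuous inspection schemes," *Biometrika*, 41, 100-115.

Praagman, J. (1988), "Bahadur efficiency of rank tests for the change-point problem," *The Annals of Statistics*, 16, 198-217.

Ray Choudhury, J. and Xie, Y. (2026), "High-dimensional robust change-point detection via angular kernel statistics," arXiv:2605.25855.

Roberts, S. W. (1966), "A comparison of some control chart procedures," *Technometrics*, 8, 411-430.

Shiryayev, A. N. (1963), "On optimum methods in quickest detection problems," *Theory of Probability and its Applications*, 8, 22-46.

Sz.-Nagy, B. (1941), "Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung," *Acta Scientiarum Mathematicarum (Szeged)*, 10, 64-74.

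Wu, Y. and Wu, W. B. (2022), "Sequential detection of common change in high-dimensional data stream," arXiv:2206.11727.

Xie, Y. and Siegmund, D. (2013), "Sequential multi-sensor change-point detection," *The Annals of Statistics*, 41, 670-692.
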